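# Simple Stochastic Games in Strongly Subexponential Time: A Short Proof by Writing Strategies in Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman proved that a Simple Stochastic Game (SSG) with $n$ vertices that halts with probability 1 can be solved in strongly $e^{O(\sqrt{n\log n})}$ expected time, for arbitrary outdegrees and rational probabilities. We give a short, self-contained proof. A strategy is written as a string of $L=O(n\log n)$ bits, and the Random-Facet algorithm is run on these bits. Each set of $r$ bits labels a leaf of the recursion tree with probability at most $1/r!$, so the expected number of leaves is at most $e^{2\sqrt L}$. The proof needs no LP-type theory, hidden dimension or recurrence relation. The only result it quotes is the complexity of Gaussian elimination.

**Key Words.** Simple stochastic games, Strategy improvement, Random-Facet, Subexponential algorithms.

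## 1. Introduction

The Random-Facet algorithms of Kalai [Ka] and of Matoušek, Sharir and Welzl [SW], [MSW] solve linear programs in a subexponential expected number of steps. Ludwig [L] carried the method over to binary SSGs. Halman [H, Theorem 4.1] then showed that every SSG that halts with probability 1 is solvable in strongly $e^{O(\sqrt{n\log n})}$ expected time. This paper gives a simpler proof of Halman's theorem.

In an SSG [Co], a token moves on a directed graph. Depending on its position, the next edge is picked by player 1, by player 0 or by chance. Player 1 wants the token to reach a designated sink, and player 0 wants to prevent this. Parity, mean payoff and discounted payoff games all reduce to SSGs (see [ZP], [H]).

When every vertex of a player has two successors, his strategies form a cube. The analysis of Random-Facet then shows that some coordinates become frozen without the algorithm knowing it, and solves a recurrence in one variable [L], [G2] (see also [ACS] and [HZ2, Section 3]). Larger outdegrees have been harder to handle. Replacing each vertex by a binary tree may create $\Theta(n^2)$ vertices, which makes Ludwig's bound exponential. Halman therefore proves that SSGs are LP-type problems and quotes the analysis of [MSW]. Björklund and Vorobyov [BV] rely on the same analysis. The most direct treatment we know is that of Zwick [Z], who derives a two-variable recurrence specific to games and obtains a sharper bound from it. Table 1 compares these proofs with ours.

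**Table 1.**

| Proof | Outdegrees | Measure of progress | Counting |
|---|---|---|---|
| [L], [G2] | Two | Frozen coordinates | Recurrence in one variable |
| [H], [BV], through [MSW] | Arbitrary | Hidden dimension | Recurrence in two variables, generating functions |
| [Z] | Arbitrary | Frozen states | Recurrence in two variables, differential equation |
| This paper | Arbitrary | None | Sum of $1/\lvert R\rvert!$ over sets $R$ of bits |

We make two simplifications.

First, we leave the graph unchanged and *write the strategy in binary*. A vertex with $\Delta$ successors takes $\lceil\log_2\Delta\rceil$ bits, where a binary tree would take $\Delta-1$. Improving a strategy may now require changing several bits at once, so the resulting cube need not be a unique sink orientation. However, Random-Facet does not need to move between adjacent points. The general case thus becomes as easy as the binary one, and the $n\log n$ in the theorem is just the length of a strategy.

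Second, we *count the leaves of the recursion tree directly*. A set of $r$ bits can be the set of bits flipped along a branch only if, each time one of them is drawn, it is the "worst" of those remaining. This has probability at most $1/r!$.

As far as we know these two steps are new. The other ingredients are known. The algorithm is the cube version of Random-Facet [L], [G2], with an improvement oracle in the style of Gärtner [G1]. Comparing facets by their best values is the idea behind [Ka], [MSW] and [L]. The sum (2) below and its estimate appear in [G2], where the sum solves a recurrence. It is also the expected number of increasing subsequences of a random permutation [LiP]. Branches of the recursion tree were counted for lower bounds in [FHZ]. Lemmas 2.1 and 3.1 are classical facts about strategy improvement [Ho], [HK], [Co], which we prove in full. Running the algorithm once for each player, in order to avoid linear programming, is taken from [H].

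Our aim is simplicity, and we claim no improvement in running time. Recent work by quite different methods gives a bound quasipolynomial in the input length for stochastic mean payoff games [O], and strongly polynomial bounds for deterministic ones. See [Cm] for the latter and for references to related polynomial time fixed-point algorithms.

## 2. Definitions and Previous Results

### 2.1. *Simple Stochastic Games*

An SSG is a directed graph $G=(V,E)$ on $n$ vertices. It has $d$ *max* vertices, $m$ *min* vertices, some *average* vertices, a 0-*sink* and a 1-*sink*. Every vertex other than the sinks has a successor. The edges leaving an average vertex carry positive rational probabilities that sum to 1.

A *strategy* $\sigma$ of player 1 selects a successor $\sigma(x)$ of each max vertex $x$. A strategy $\tau$ of player 0 does the same for the min vertices. A pair $\sigma,\tau$ defines a Markov chain on $V$ in which the sinks are absorbing. Let $P_{\sigma,\tau}$ be its transition matrix, and let the *value* $v_{\sigma,\tau}(z)$ be the probability of reaching the 1-sink from $z$.

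Throughout, $G$ is assumed to *halt with probability* 1: under every pair of strategies and from every vertex, the chain almost surely reaches a sink. Hence every $u\in\mathbb R^V$ that equals 0 at the 0-sink and 1 at the 1-sink satisfies

$$\lim_{k\to\infty}P_{\sigma,\tau}^{\,k}\,u=v_{\sigma,\tau}. \tag{1}$$

In particular, $v_{\sigma,\tau}$ is the only such vector with $P_{\sigma,\tau}u=u$.

Given a pair $\sigma,\tau$, a max vertex is *stable* if none of its successors has a larger value, and a min vertex is *stable* if none has a smaller value. We call $\tau$ an *optimal reply* to $\sigma$ if all min vertices are stable, and define optimal replies of player 1 likewise. The pair is *optimal* if all max and min vertices are stable. To *solve* the game is to find an optimal pair and its values. The existence of optimal replies and pairs will come out of the proof.

A time bound holds *strongly* if it counts arithmetic operations and comparisons at unit cost, and all numbers computed have length polynomial in the length of the input. Gaussian elimination solves a nonsingular rational $n\times n$ system in strongly $O(n^3)$ time [E]. So $v_{\sigma,\tau}$ can be computed within this bound.

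Inequalities between vectors are meant coordinatewise.

LEMMA 2.1. *Let $v=v_{\sigma,\tau}$ and $P=P_{\sigma',\tau'}$, for two pairs of strategies in an SSG that halts with probability 1. If $Pv\ge v$ then $v_{\sigma',\tau'}\ge Pv$. If $Pv\le v$ then $v_{\sigma',\tau'}\le Pv$.*

PROOF. Since $P$ is nonnegative, $v\le Pv$ implies $Pv\le P^2v\le P^3v\le\cdots$. By (1) the limit is $v_{\sigma',\tau'}$. The other case is symmetric. □

The hypothesis is easy to check. The vector $Pv$ agrees with $v$ at average vertices and sinks, and at any other vertex it equals the value under $v$ of the successor selected by $\sigma'$ or $\tau'$. For example, an optimal pair satisfies $v_{\sigma',\tau}\le v_{\sigma,\tau}\le v_{\sigma,\tau'}$ for all $\sigma',\tau'$, so it is also optimal in the minimax sense.

### 2.2. *Optimization over a Cube*

Let $w\colon\{0,1\}^L\to\mathbb R$ be an arbitrary function, with ties allowed. A *face* is a subset of $\{0,1\}^L$ obtained by fixing some of the bits. The other bits are *free*. Suppose we have a routine Improve$(C,s)$ that takes a face $C$ and a point $s\in C$. It returns some $u\in C$ with $w(u)>w(s)$, or "none" if there is no such point. The routine may be randomized, and $u$ may differ from $s$ in many bits.

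> **Function** Search$(C,s)$
>
> 1. **if** $C=\{s\}$ **then return** $s$
> 2. draw a free bit $i$ of $C$ uniformly at random, and let $C_i=\{x\in C : x_i=s_i\}$
> 3. $t\leftarrow$ Search$(C_i,s)$  (the *first call*)
> 4. $u\leftarrow$ Improve$(C,t)$
> 5. **if** $u=$ none **then return** $t$
> 6. **else return** Search$(C\setminus C_i,u)$  (the *second call*)

**Fig. 1.** Random-Facet on a face $C$ with *starting point* $s\in C$. Every draw uses fresh randomness.

Function Search (Figure 1) returns a maximizer of $w$ on $C$. Indeed, by induction $t$ is a maximizer on $C_i$. If a better point $u$ exists, then $u$ and all maximizers on $C$ lie in the face $C\setminus C_i$, and the second call finds a maximizer. Since $w(u)>w(t)\ge w(s)$, the same induction gives:

OBSERVATION 2.2. *Every starting point $s'$ in the recursion tree of* Search$(C,s)$ *lies in $C$ and satisfies $w(s')\ge w(s)$.*

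## 3. Formulating the SSG as a Problem on a Cube

As in [L] and [H], we measure a strategy of player 1 by a sum of values:

$$w(\sigma)=\min_\tau\sum_{z\in V}v_{\sigma,\tau}(z).$$

LEMMA 3.1. *In an SSG that halts with probability 1, let $\tau$ be an optimal reply to $\sigma$, and let $v=v_{\sigma,\tau}$. Call an edge $(x,y)$ profitable if $x$ is a max vertex and $v(y)>v(x)$.*

(a) *If $\sigma'$ is obtained from $\sigma$ by switching one vertex to a profitable edge, then $w(\sigma')>w(\sigma)$.*

(b) *If $\sigma'$ uses no profitable edge, then $w(\sigma')\le w(\sigma)$.*

PROOF. We apply Lemma 2.1 three times. The min vertices are stable, so for every $\tau'$ we have $P_{\sigma,\tau'}v\ge v$ and hence $v_{\sigma,\tau'}\ge v$. Thus $w(\sigma)=\sum_z v(z)$.

In case (a), every $\tau'$ satisfies $P_{\sigma',\tau'}v\ge v$, strictly at the switched vertex. Hence $v_{\sigma',\tau'}\ge v$, strictly at that vertex, and $w(\sigma')>w(\sigma)$.

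In case (b), $P_{\sigma',\tau}v\le v$. Hence $v_{\sigma',\tau}\le v$, and $w(\sigma')\le w(\sigma)$. □

We now write strategies in binary. Give each max vertex of outdegree $\Delta$ a *block* of $\lceil\log_2\Delta\rceil$ bits, and number its successors $0,\dots,\Delta-1$. The block, read as an integer modulo $\Delta$, names an outgoing edge. Let $L_1$ be the total length of the blocks. Each $s\in\{0,1\}^{L_1}$ then names a strategy $\sigma_s$, and each strategy has at least one name. Put $w(s)=w(\sigma_s)$. Define $L_0$ in the same way from the min vertices, so that $L_0+L_1\le n\lceil\log_2 n\rceil$.

LEMMA 3.2. *In an SSG that halts with probability 1, given an optimal reply $\tau$ to $\sigma_s$, one can perform* Improve$(C,s)$ *in strongly $O(n^3)$ time.*

PROOF. Compute $v_{\sigma_s,\tau}$. For each block, go through its settings that respect the fixed bits of $C$. There are fewer than $2n$ per block. If some setting names a profitable edge, write it into $s$ and return the resulting string. This string lies in $C$, and is better than $s$ by Lemma 3.1(a). Otherwise no strategy named by a point of $C$ uses a profitable edge, and the answer is "none" by Lemma 3.1(b). □

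## 4. Solving SSGs in Strongly $e^{O(\sqrt{n\log n})}$ Time

LEMMA 4.1. *For every $w\colon\{0,1\}^L\to\mathbb R$ and every starting point $s$, the expected number of calls to* Improve *made by* Search$(\{0,1\}^L,s)$ *is at most $Le^{2\sqrt L}$.*

PROOF. Label each leaf of the recursion tree by a set of bits: include $i$ if the path from the root to the leaf passes from a call that drew $i$ to its second call. No bit is drawn twice on a path. Distinct leaves therefore have distinct labels, since the bit drawn where their paths part belongs to exactly one of the two labels.

*Claim. In the tree of any call* Search$(C,s)$*, a given set $R$ of $r$ bits is a label with probability at most $1/r!$.*

We use induction on the number of free bits of $C$. The claim is trivial if $R$ is empty or contains a bit that is not free, and this covers the base case. Otherwise, let $i$ be the bit drawn at the root. It suffices to prove the bound conditionally on $i\notin R$ and conditionally on $i\in R$.

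If $i\notin R$, then $R$ must be a label in the tree of the first call. By induction this has probability at most $1/r!$.

If $i\in R$, then the second call must be made, and $R\setminus\{i\}$ must be a label in its tree. Suppose this happens. For $j\in R$ let $M_j$ be the maximum of $w$ on $C_j=\{x\in C: x_j=s_j\}$. These numbers depend only on $C$ and $s$. By Observation 2.2, all starting points in the tree of the second call lie in $C$ and have $w\ge w(u)>M_i$. For each $j\in R\setminus\{i\}$, two of these points differ in bit $j$, namely the starting points of a call that drew $j$ and of its second call. One of the two lies in $C_j$, and so $M_j>M_i$.

Thus $i$ must be the unique minimizer of $M_j$ over $j\in R$. At most one of the $r$ equally likely choices of $i\in R$ qualifies. Given that choice and everything that precedes the second call, $R\setminus\{i\}$ is a label in its tree with probability at most $1/(r-1)!$, by induction. The product is $1/r!$, which proves the claim.

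Summing over $R$, the expected number of leaves is at most

$$\sum_{r=0}^{L}\binom Lr\frac1{r!}\;\le\;\sum_{r\ge0}\left(\frac{L^{r/2}}{r!}\right)^{2}\;\le\;\left(\sum_{r\ge0}\frac{L^{r/2}}{r!}\right)^{2}=e^{2\sqrt L}. \tag{2}$$

Each inner node calls Improve once and lies above a leaf, and each leaf has $L$ inner nodes above it. □

THEOREM 4.2. *An SSG with $n$ vertices that halts with probability 1 can be solved in strongly $e^{2\sqrt{L_0}+2\sqrt{L_1}}\,\mathrm{poly}(n)$ expected time, and hence in strongly $e^{O(\sqrt{n\log n})}$ expected time.*

PROOF. Suppose first that we can find an optimal reply to any strategy of player 1 in expected time at most $T$. Run Search on $\{0,1\}^{L_1}$, using Lemma 3.2, to obtain a strategy $\sigma$ that maximizes $w$. Then find an optimal reply $\tau$ and compute $v_{\sigma,\tau}$. By Lemma 3.1(a) no edge is profitable, so the pair $\sigma,\tau$ is optimal. The bound $T$ holds for each reply conditionally on the past, so by Lemma 4.1 the total expected time is

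$$O\!\left((L_1+1)\,e^{2\sqrt{L_1}}\,(T+n^3)\right). \tag{3}$$

The same holds with the players exchanged and $L_0$ in place of $L_1$. Indeed, since the game halts, exchanging the players and the sinks replaces each value $v$ by $1-v$ and preserves stability.

It remains to find an optimal reply to a given $\sigma$. Delete the edges out of max vertices that $\sigma$ does not use. The resulting game still halts with probability 1. In it player 1 has a single strategy, which is an optimal reply to everything. So the exchanged form of (3) solves this game in expected time $O((L_0+1)e^{2\sqrt{L_0}}n^3)$. The min vertices have kept all their edges, so the strategy found for player 0 is an optimal reply to $\sigma$ in $G$. Substituting this time for $T$ in (3) gives the stated bound.

Apart from indices, numbers arise only in computing vectors $v_{\sigma,\tau}$. Each of these is computed afresh from the input probabilities, so the bound holds strongly. □

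This proves Theorem 4.1 of [H]. The applications there to parity, mean payoff and discounted payoff games follow from it by reductions, which we do not repeat.

## 5. Solving Sparse and Binary SSGs

Games with fewer edges have shorter strategies, so better bounds for them need no separate analysis.

COROLLARY 5.1. *Suppose that an SSG halts with probability 1, and that its $k=d+m\ge1$ max and min vertices have $q$ outgoing edges in total. Then it can be solved in strongly $e^{O(\sqrt{k\log(2q/k)})}\,\mathrm{poly}(n)$ expected time. In particular, if these vertices have bounded outdegree, the bound is $e^{O(\sqrt n)}$.*

PROOF. We have $\lceil\log_2\Delta\rceil\le\log_2(2\Delta)$, so $L_0+L_1\le k\log_2(2q/k)$ by concavity. Apply Theorem 4.2. □

Exponents of this form were obtained in [HZ1] and [Z] by longer arguments. The constant in [Z] is better than ours when $q/k$ is large.

An SSG is *binary* if its max and min vertices have outdegree at most 2 and all its probabilities equal $\frac12$. We also recover Theorem 5.2 of [H]. For this statement only we use linear programming, as that paper does: in an SSG that halts with probability 1, an optimal reply to a given strategy can be computed in time polynomial in the length of the input [D], [Kh].

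COROLLARY 5.2. *A binary SSG that halts with probability 1 can be solved in strongly $e^{2\sqrt{\min\{d,m\}}}\,\mathrm{poly}(n)$ expected time.*

PROOF. By symmetry assume $d\le m$. The input has length $\mathrm{poly}(n)$, so (3) applies with $L_1\le d$ and $T=\mathrm{poly}(n)$. □

## 6. Concluding Remarks

We did not need the LP-type formulation of [H], but it too follows from Lemma 3.1. For a set $F$ of edges leaving max vertices, let $\omega(F)$ be the largest $w(\sigma)$ over strategies within $F$, or $-\infty$ if there are none. This function is clearly monotone. For locality, let $F\subseteq F'$ and $\omega(F)=\omega(F')=w(\sigma)$ with $\sigma$ within $F$, and suppose that $\omega(F'\cup\{h\})>\omega(F')$. By part (b) of the lemma, $F'\cup\{h\}$ contains a profitable edge. By part (a) this edge is not in $F'$. So it is $h$, and part (a) gives $\omega(F\cup\{h\})>\omega(F)$.

The encoding is not specific to SSGs. Let $w$ be a real function on a product of finite sets $A_1\times\cdots\times A_d$. Suppose that, given a product of subsets and a point in it, we can find a better point of that product or tell that none exists. Every face of the encoding cube names a product of subsets. Hence Lemma 4.1 maximizes $w$ with an expected number of at most $Le^{2\sqrt L}$ such steps, where $L=\sum_i\lceil\log_2|A_i|\rceil$. General LP-type problems lack this product structure, and our argument does not cover them.
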